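# The Price of Geometric Switching in Generalised Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far composition can replace learning in geometric generalised policy improvement (GGPI), which solves new tasks by chaining base policies for geometrically distributed durations. Consider a deterministic environment with effective horizon $H$, and ask for a library of $k$ base policies that gives small regret for every reward. Chaining $m$ policies for fixed durations needs only $\ln k=O(H/m)$. We show that GGPI needs $\ln k=\Theta(H/\sqrt m)$ in the worst case, for all depths up to a constant fraction of $H$, even if every switching probability is tuned to the reward. We then compute the limiting minimax regret exactly. With $q$ actions, switching probability $\alpha$ and unlimited depth, it is $1/\cosh(\ell/\sqrt2)$ when $\log_qk\sim\ell\sqrt{(1-\alpha)H/\alpha}$. At a fixed horizon, we find the exact exponent with which regret decays in $k$, and show that no fixed depth improves on the exponent of standard generalised policy improvement. Finally, we show that a pause action lets GGPI recover the fixed-duration scaling of $\ln k$ up to a logarithmic factor.

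## 1. Introduction

An agent that faces many tasks in one environment can prepare by learning a library of policies. Generalised policy improvement (GPI; Barreto et al., 2017) turns such a library into a policy for a new reward without further learning. Thakoor et al. (2022) extend GPI to *geometric switching policies* (GSPs), which run $m$ base policies in sequence, each for a geometrically distributed time. Models of $k$ base policies suffice to evaluate all $k^m$ of these compositions, and their method, GGPI, improves on all of them at once.

This count suggests that depth $m$ might be worth as much as a library of size $k^m$. However, the guarantee for GGPI compares it only with GSPs, and Thakoor et al. identify the restricted expressivity of geometric switching as a limitation. In this paper, we measure that limitation against the optimal policy, giving GGPI exact values and the best possible library.

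The obstacle is timing. After $m$ geometric phases of total expected length $H$, the elapsed time is uncertain by about $H/\sqrt m$ steps. A base policy runs for only about $H/m$ steps, but it must be correct throughout this much longer window. We show that no choice of library avoids the resulting cost. Our contributions are:

- *A square-root law.* The library size needed for constant regret is $\exp(\Theta(H/\sqrt m))$. The lower bound needs only $O(H\ln H)$ states, and also covers the per-phase switching probabilities of Farebrother et al. (2026) (Section 4).
- *The exact limiting minimax regret* at long horizons, expressed through a Brownian exit time (Section 5.1).
- *The exact rate of decay in the library size* at a fixed horizon. At the discount and switching probability of the deep reinforcement learning experiments of Thakoor et al., unlimited depth is asymptotically worth less than enlarging the library from $k$ to $k^{1.22}$ (Section 5.2).
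- *A way around the lower bound.* If the agent can pause, then $\ln k=O(H\ln(em)/m)$ suffices, with no change to GGPI (Section 6).

## 2. Background

An *environment* consists of a finite state space $\mathcal X$, an action set $\mathcal A$ of size $q\ge2$, and a transition kernel. Environments are deterministic unless stated otherwise. A task is a reward function $r:\mathcal X\times\mathcal A\to[0,1]$. For a discount $\gamma\in(0,1)$, write

$$H=\frac1{1-\gamma},\qquad g=\ln\frac1\gamma .$$

All value functions are multiplied by $1-\gamma$, so they lie in $[0,1]$. Equivalently, a value is the expected reward at an independent time $T$ with $\mathbb P(T\ge t)=\gamma^t$ for $t=0,1,\dots$.

### 2.1 Geometric switching policies

A *library* $\Pi$ is a finite set of Markov policies, which may be stochastic. Let $T_1,T_2,\dots$ be independent $\mathrm{Geometric}(\alpha)$ variables on $\{1,2,\dots\}$. The *clock* consists of the switching times and their counting process,

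$$S_j=T_1+\dots+T_j,\qquad N_t=\#\{j\ge1:S_j\le t\}.$$

The increments of $N_t$ are independent $\mathrm{Bernoulli}(\alpha)$ variables. The GSP $\nu=\pi_1\overset{\alpha}{\to}\cdots\overset{\alpha}{\to}\pi_m$ is in *phase* $j=\min(N_t+1,m)$ at time $t$, and acts according to $\pi_j$. In $Q^\nu(x,a)$, the action at time $0$ is replaced by $a$.

Let $\Pi_m$ be the set of these GSPs with all $\pi_j\in\Pi$. Repeating the last policy shows that $\Pi_m\subseteq\Pi_{m+1}$, and we set $\Pi_\infty=\bigcup_m\Pi_m$. Following Farebrother et al. (2026), we also consider the larger class $\Pi_m^+$, in which phase $j<m$ may have any switching probability $\alpha_j\in(0,1]$.

Given a class $\mathcal V$ of GSPs, GGPI returns a Markov policy that is greedy with respect to $\sup_{\nu\in\mathcal V}Q^\nu$. We write $\mathcal G(\mathcal V)$ for the set of such policies. Standard GPI is the case $\mathcal V=\Pi_1$.

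**Proposition 2.1** (Thakoor et al., 2022, Theorem 4.2 and Proposition 5.1). *If $\pi'\in\mathcal G(\Pi_m)$, then $Q^{\pi'}\ge\sup_{\nu\in\Pi_m}Q^\nu$.*

Their proof also applies when $m=\infty$; we recall it in Appendix A.

### 2.2 Minimax regret for transfer

**Definition 2.2.** The *regret* of a class $\mathcal V$ in a given environment, and the *minimax regret* of GGPI, are

$$\mathrm{Reg}(\mathcal V)=\sup_r\ \sup_{\pi'\in\mathcal G(\mathcal V)}\ \max_x\big(V^*(x)-V^{\pi'}(x)\big),\qquad R(k,m)=\sup_{\text{environments}}\ \inf_{|\Pi|\le k}\mathrm{Reg}(\Pi_m).$$

The library may depend on the environment, but is chosen before the reward. The supremum is over deterministic environments with $q$ actions and any number of states. We suppress the dependence of $R$ on $q$, $\gamma$ and $\alpha$.

## 3. Building and defeating libraries

Our upper bounds all use the same library, whose size does not depend on the number of states. For an integer $L\ge1$, let

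$$k_L=\lceil L(L+2)\,q^L\ln q\rceil ,$$

so that $\log_qk_L=L+O(\ln(L+1))$.

**Lemma 3.1.** *Every deterministic environment has a library of at most $k_L$ deterministic policies with the following property. For every deterministic Markov policy $\pi$ and state $x$, some member agrees with $\pi$ on the first $L$ states of the trajectory of $\pi$ from $x$.*

Each phase of a GSP can therefore be made optimal on a window of $L$ steps. The GSP follows the optimal trajectory for as long as the clock respects these windows.

**Proposition 3.2.** *Let each of $W_0,W_1,\dots$ be a set of at most $L$ consecutive non-negative integers, and let $\theta=\min\{t:t\notin W_{N_t}\}$. If $k\ge k_L$, then, with $S_\infty=\infty$,*

$$R(k,m)\le\mathbb E\big[\gamma^{\min(\theta,S_m)}\big].$$

For lower bounds, showing that every GSP is poor is not enough, since the greedy step may repair it. We prevent this by offering a safe alternative.

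Call an environment *rooted* if it has a state $o$ and an absorbing *safe state* with the following properties. Action $2$ leads from $o$ to the safe state. Every action other than $1$ leads from $o$ to one of these two states. After taking action $1$ at $o$, neither state can be reached.

**Lemma 3.3.** *In a rooted environment, deterministic or not, every reward that vanishes at $o$ satisfies*

$$\mathrm{Reg}(\mathcal V)\ge Q^*(o,1)-\sup_{\nu\in\mathcal V}Q^\nu(o,1).$$

A first application explains our focus on deterministic environments.

**Example 3.4.** Suppose that after action $1$ at $o$, the state is drawn uniformly from $n$ states at every step, whatever the action. On these states let $r(x,a)=\mathbb 1\{a=y_x\}$, for uniformly random $y\in\mathcal A^n$. By Hoeffding's inequality and a union bound, for some $y$ all $k$ base policies have mean reward at most $1/q+\sqrt{\ln(2k)/(2n)}$. The same bound holds for every GSP at every step. The regret is thus at least $\gamma\big(1-1/q-\sqrt{\ln(2k)/(2n)}\big)$ at every depth. With stochastic transitions, no library size independent of the state space can guarantee small regret.

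## 4. Trading depth for library size

Suppose first that switches could be made exactly every $L$ steps. By Lemma 3.1, $m$ base policies could then follow an optimal trajectory for $mL$ steps, losing at most $\gamma^{mL}$. For $m\le H$, any fixed accuracy would be attained with $\ln k=O(H/m)$. Our first main result shows that geometric switching replaces $m$ by $\sqrt m$.

> **Theorem 4.1.** Let $H\ge2$.
>
> (i) There is a deterministic environment with $\lceil H\ln H\rceil+3$ states in which, for every library of $k$ policies, every finite $m$, and every non-empty $\mathcal V\subseteq\Pi_m^+$,
> $$\mathrm{Reg}(\mathcal V)\ge1-\frac1q-\frac2H-2\sqrt{\frac{2\sqrt m\,\ln(kH)+m}{H}} .$$
>
> (ii) Let $\varepsilon\in(0,1)$ and $m\le H$. With $\alpha=\varepsilon m/(2H)$ and $L=\lceil4H/(\varepsilon\sqrt m)\rceil$, we have $R(k_L,m)\le\varepsilon$.

To compare the two parts, fix $q$ and $\varepsilon$ with $d=1-1/q-\varepsilon>0$. If $H\ge4/d$ and $m\le d^2H/32$, part (i) shows that regret $\varepsilon$ requires

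$$\ln k\ge\frac{d^2H}{64\sqrt m}-\ln H .$$

Since $H/\sqrt m\ge\sqrt H$, the last term is negligible for large $H$. The least sufficient library size therefore satisfies $\ln k=\Theta(H/\sqrt m)$, uniformly over these depths. In particular, a separate switching probability for each phase improves $\ln k$ by at most a constant factor.

## 5. The exact minimax regret

We now identify the constants in two limits.

### 5.1 Long horizons

The quantity $t-N_t/\alpha$ measures how far the clock is from its average schedule. Its standard deviation after $H$ steps is

$$\sigma=\sqrt{(1-\alpha)H/\alpha}.$$

Let $\theta_\ell$ be the first time a standard Brownian motion leaves $(-\ell/2,\ell/2)$.

> **Theorem 5.1.** Fix $q$, and consider a sequence of parameters with $\alpha H\to\infty$ and $\limsup\alpha<1$, where $m=\infty$ is allowed. If
> $$\frac{\log_qk}{\sigma}\to\ell\in(0,\infty),\qquad\frac m{\alpha H}\to\tau\in(0,\infty],$$
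> then
> $$R(k,m)\to\mathbb E\big[e^{-\min(\theta_\ell,\tau)}\big].$$
> When $\tau=\infty$, the limit is $1/\cosh(\ell/\sqrt2)$.

Since $R$ is non-increasing in $k$, the least library size that guarantees regret $\varepsilon\in(0,1)$ at unlimited depth satisfies

$$\log_qk\sim\operatorname{arcosh}(1/\varepsilon)\sqrt{\frac{2(1-\alpha)}{\alpha(1-\gamma)}} .$$

The upper bound follows from Proposition 3.2 with windows centred on the average schedule. The lower bound must also handle stochastic base policies that are correct on scattered sets of times. We find a target trajectory on which each base policy is reliable for at most about $\log_qk$ steps in total. A rearrangement inequality then shows that centred windows are the best placement of those steps.

### 5.2 Large libraries

Now fix $\gamma$ and $\alpha$, and let $k$ grow. For real $0\le j\le t$, define

$$I(t,j)=gt+t\,\mathrm{KL}(j/t\,\|\,\alpha),$$

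where $\mathrm{KL}$ is the Bernoulli relative entropy and $I(0,0)=0$. This is the exponential rate of $\gamma^t\,\mathbb P(N_t=j)$. Set

$$\kappa=\min_{0\le j\le s}\max\{I(s,j),\,I(s+1,j)\},$$

with the minimum over real $j$ and $s$.

> **Theorem 5.2.** Fix $q$ and $\gamma,\alpha\in(0,1)$. As $k\to\infty$,
> $$R(k,m)=k^{-g/\ln q+o(1)}\ \text{ for every fixed finite }m,\qquad R(k,\infty)=k^{-\kappa/\ln q+o(1)}.$$
> Moreover, $1\le\kappa/g\le1+2\sqrt{\alpha H/(1-\alpha)}$.

Every fixed depth thus has the same exponent as GPI. Unlimited depth with $k$ base policies has the worst-case regret of GPI with $k^{\kappa/g+o(1)}$ policies.

**Example 5.3.** Thakoor et al. (2022, Section 7) use $\gamma=0.9$ and $\alpha=1/9$. For these values,

$$I(30,21)=21\ln7+9\ln\tfrac38<32.04,\qquad I(280,21)=21\ln\tfrac34+259\ln\tfrac{37}{32}<31.57 .$$

Since $I$ is homogeneous of degree one, $\kappa\le32.04/250<1.22\,g$.

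## 6. Composition with a pause action

The cost above arises because timing errors accumulate. A GSP cannot correct its clock, but its base policies can stop the errors from accumulating if they are able to wait. A *pause action* is an action that leaves every state unchanged.

> **Theorem 6.1.** Fix $\varepsilon\in(0,1)$.
>
> (i) Let $256\varepsilon^{-3}\le m\le H$, $\alpha=\varepsilon m/(4H)$ and $L=\lceil16H\ln(em)/(\varepsilon^2m)\rceil$. In every deterministic environment with a pause action, the library of Lemma 3.1 has $\mathrm{Reg}(\Pi_m)\le\varepsilon$.
>
> (ii) For $q\ge3$ and large $H$, there is a deterministic environment with a pause action in which $\mathrm{Reg}(\Pi_m)\le\varepsilon$ requires $\ln k=\Omega(H/m)$, for every $\alpha$ and finite $m$.

Each phase advances along the optimal trajectory to a checkpoint and waits there. The spacing of the checkpoints is slightly less than the mean phase length, so an agent that falls behind tends to catch up.

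At depth $m=\lfloor cH\rfloor$ for a small constant $c$, the gain is exponential. A library of size polynomial in $H$ suffices with a pause action, whereas Theorem 4.1 requires $\exp(\Omega(\sqrt H))$ policies without one.

## 7. Related work

The closest work is that of Thakoor et al. (2022), who introduce GSPs and GGPI, building on the $\gamma$-models of Janner et al. (2020). Farebrother et al. (2026) extend GSP evaluation to per-phase switching probabilities and demonstrate it at scale. These works provide evaluation and improvement guarantees for a given library. We know of no earlier bound relating the size of the library and the depth of composition to the distance from optimality.

The choice of library for GPI is studied by Zahavy et al. (2021), Alver and Precup (2022) and Alegre et al. (2022), for rewards that are linear in given features. Alegre et al. (2025) construct a basis for the option keyboard that is no larger than a convex coverage set. Their composition uses a learnt, state-dependent meta-policy, so it falls outside our lower bounds.

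Several of our tools are classical. The $1/\sqrt m$ limit on the relative precision of a timer with $m$ exponential phases is the theorem of Aldous and Shepp (1987). Lemma 3.1 combines colour-coding (Alon et al., 1995) with the random construction of universal sets (Kleitman and Spencer, 1973). Rearrangement inequalities for Brownian motion and time-varying sets are used by Peres and Sousi (2012). Lemma C.1 is a halving argument in the style of Littlestone (1988). The analysis of pausing uses the queueing recursion of Lindley (1952) and the martingale bound of Kingman (1964).

## 8. Conclusions, limitations, and future work

Geometric composition reduces the number of base policies needed for transfer, but in the worst case $m$ geometric phases do the work of only about $\sqrt m$ exactly timed ones. We have computed this cost exactly in two limits, and shown that waiting removes most of it.

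Our results concern finite action sets, exact values, and the worst case over all bounded rewards. Structured reward families may admit much smaller libraries. The exact constants in Section 5 are attained on exponentially large trees, although the square-root law already holds on a small chain. The upper bounds count base policies and do not address the cost of searching over GSPs. Two questions remain open: whether the logarithmic factor in Theorem 6.1 is necessary, and what the best constant is when switching probabilities vary by phase.

---

# Appendices

- Appendix A proves the results of Sections 2 and 3.
- Appendix B proves the square-root law.
- Appendix C proves the two exact limits.
- Appendix D treats environments with a pause action.

## A. Proofs of results in Sections 2 and 3

**Proof of Proposition 2.1.** Let $\bar Q=\sup_{\nu\in\Pi_m}Q^\nu$. After one step, a GSP continues either as itself or as its suffix, and both lie in $\Pi_m$. Hence, if $x'$ is the successor of $(x,a)$,

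$$Q^\nu(x,a)\le(1-\gamma)r(x,a)+\gamma\max_{a'}\bar Q(x',a').$$

As $\pi'$ is greedy, this gives $\bar Q\le\mathcal T^{\pi'}\bar Q$, where $\mathcal T^{\pi'}$ is its Bellman operator. Iterating this monotone contraction gives $\bar Q\le Q^{\pi'}$. ∎

We will use the following consequence: for all $\nu\in\Pi_m$, $x$ and $a$,

$$V^{\pi'}(x)\ge\max_{a'}\bar Q(x,a')\ge Q^\nu(x,a).\tag{1}$$

**Proof of Lemma 3.1.** Join two distinct states if one can be reached from the other in at most $L-1$ steps. Each state reaches fewer than $q^L$ others in this way, so every subgraph has a vertex of degree less than $2q^L$. The graph therefore has a proper colouring with $2q^L$ colours.

Among $L$ consecutive states of a trajectory, distinct states have distinct colours. The actions of a deterministic Markov policy on these states thus form a consistent list of $L$ colour–action pairs. There are at most $(2q^{L+1})^L\le q^{L(L+2)}$ such lists.

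A uniformly random map from colours to actions matches a given consistent list with probability at least $q^{-L}$. For $k_L$ independent maps, the probability that some consistent list is unmatched is at most

$$q^{L(L+2)}(1-q^{-L})^{k_L}<1 .$$

Fix maps that match every consistent list, and compose them with the colouring. ∎

**Proof of Proposition 3.2.** Use the library of Lemma 3.1. Given a reward and a state $x_0$, let $x_0,x_1,\dots$ be the trajectory of a deterministic optimal policy $\pi^*$. Choose $\pi_{j+1}$ in the library to agree with $\pi^*$ on $\{x_t:t\in W_j\}$.

For finite $m$, start the resulting GSP $\nu$ with action $\pi^*(x_0)$. By induction on $t$, it takes the action $\pi^*(x_t)$ at every time $t<\min(\theta,S_m)$. Therefore

$$V^*(x_0)-Q^\nu(x_0,\pi^*(x_0))\le\mathbb E\big[\gamma^{\min(\theta,S_m)}\big],$$

and (1) gives the claim. For $m=\infty$, apply (1) to these GSPs at each finite depth and let the depth grow. ∎

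**Proof of Lemma 3.3.** Let $v=\sup_\nu Q^\nu(o,1)$. We may assume $v<Q^*(o,1)$, and we have $Q^*(o,1)\le\gamma$. Change the reward at the safe state to a constant $c\in(v/\gamma,1]$. This changes no value at $(o,1)$.

Every GSP now has $Q^\nu(o,2)=\gamma c>v$. No policy in $\mathcal G(\mathcal V)$ ever takes action $1$ at $o$, so each has value at most $\gamma c$ there. Let $c\downarrow v/\gamma$. ∎

## B. Proof of the result in Section 4

We use two facts about log-concave distributions on the integers (Bobkov et al., 2022, Corollary 4.3 and Theorem 1.1). They are closed under convolution, and each satisfies

$$\max_t\mathbb P(X=t)\le\frac{2}{\sqrt{1+4\operatorname{Var}X}}\le\frac1{\sqrt{\operatorname{Var}X}} .\tag{2}$$

### B.1 Proof of Theorem 4.1(i)

**The environment.** Let $D=\lceil H\ln H\rceil$, so that $D<H^2$. At $o$, action $1$ leads to state $1$ and all other actions lead to the safe state. From state $t\le D$, every action leads to $t+1$. State $D+1$ is absorbing.

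For $y\in\mathcal A^D$, let $r(t,a)=\mathbb 1\{a=y_t\}$ for $1\le t\le D$, with zero reward elsewhere. Then

$$v^*:=Q^*(o,1)=\gamma(1-\gamma^D)\ge1-2/H .$$

**The reward.** Put $\xi_\pi(t)=\pi(y_t|t)-1/q$ for $1\le t\le D$, and $\xi_\pi(t)=0$ otherwise. Let $\Lambda=2\ln(kH)$. For uniform $y$, the variables $\xi_\pi(t)$ are independent across $t$, are centred, and lie in an interval of length one. By Hoeffding's inequality, the bound

$$\sum_{t\in U}\xi_\pi(t)\le\sqrt{\Lambda|U|}\qquad\text{for all }\pi\in\Pi\text{ and all integer intervals }U\tag{3}$$

fails with probability at most $kD^2e^{-2\Lambda}<1$. Fix $y$ satisfying (3).

**The law of time within a phase.** Take any $\nu\in\Pi_m^+$. Set $\alpha_m=0$ and $\beta_i=\gamma(1-\alpha_i)$, and let $J$ be the phase at the random time $T$. Then

$$Q^\nu(o,1)=v^*/q+\mathbb E[\xi_{\pi_J}(T)].\tag{4}$$

Summing over the numbers $n_i\ge0$ of steps without a switch in each phase gives

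$$\mathbb P(J=j,\,T=t)=(1-\gamma)\prod_{i<j}(\gamma\alpha_i)\sum_{n_1+\dots+n_j=t-j+1}\ \prod_{i\le j}\beta_i^{n_i}.$$

Given $J=j$, the time $T$ is therefore distributed as $j-1+G_1+\dots+G_j$, for independent $G_i$ with $\mathbb P(G_i=n)=(1-\beta_i)\beta_i^n$. This law $p_j$ is log-concave.

Let $M_j=\sum_{i\le j}\mathbb EG_i$. Since $\operatorname{Var}G_i\ge(\mathbb EG_i)^2$, the variance of $p_j$ is at least $M_j^2/m$. By (2),

$$p_j^{\max}:=\max_tp_j(t)\le\sqrt m/M_j ,$$

where the right-hand side is infinite if $M_j=0$.

**The gain within a phase.** The level sets $U_s=\{t:p_j(t)>s\}$ are intervals, and $\int_0^\infty|U_s|\,ds=1$. By (3) and the Cauchy–Schwarz inequality,

$$\mathbb E[\xi_{\pi_j}(T)\mid J=j]=\int_0^{p_j^{\max}}\sum_{t\in U_s}\xi_{\pi_j}(t)\,ds\le\sqrt{\Lambda\,p_j^{\max}} .$$

The left-hand side is also at most one. We now use, in turn, the inequality $\min(1,a/M)\le(a+m)/(M+m)$, the bound $M_j+m\ge\mathbb E[T+1\mid J=j]$, and Jensen's inequality:

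$$\mathbb E[\xi_{\pi_j}(T)\mid J=j]\le\sqrt{\frac{\Lambda\sqrt m+m}{M_j+m}}\le\sqrt{\Lambda\sqrt m+m}\ \ \mathbb E\big[(T+1)^{-1/2}\mid J=j\big].$$

Since $\mathbb P(T+1\le s)\le s/H$, the variable $T+1$ stochastically dominates a uniform variable on $[0,H]$. Hence $\mathbb E[(T+1)^{-1/2}]\le2/\sqrt H$. Averaging over $J$ in (4) gives

$$Q^\nu(o,1)\le\frac{v^*}q+2\sqrt{\frac{\Lambda\sqrt m+m}H}$$

for every $\nu\in\Pi_m^+$. Lemma 3.3 completes the proof. ∎

### B.2 Proof of Theorem 4.1(ii)

Let $Z_t=t-N_t/\alpha$. This is a centred random walk whose steps have variance $(1-\alpha)/\alpha$. Apply Proposition 3.2 with

$$W_j=\{t\ge0:|t-j/\alpha|<L/2\},\qquad\text{so that}\quad\theta=\min\{t:|Z_t|\ge L/2\}.\tag{5}$$

Conditioning on $T$ and using the inequalities of Kolmogorov and Markov,

$$R(k_L,m)\le\mathbb P(\theta\le T)+\mathbb P(N_T\ge m)\le\frac{4H}{\alpha L^2}+\frac{\alpha H}m\le\frac\varepsilon2+\frac\varepsilon2 .\qquad∎$$

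## C. Proofs of results in Section 5

Both lower bounds use the *tree of depth $D$*. Its states are $o$, the safe state, and the words over $\mathcal A$ of length at most $D$. At $o$, action $1$ leads to the empty word and all other actions lead to the safe state. At a word of length less than $D$, action $a$ appends $a$. Words of length $D$ are absorbing.

For a *target* $y\in\mathcal A^D$, give reward one at the prefixes of $y$ and zero elsewhere. Starting from $(o,1)$, let $\zeta$ be the first time $t\in\{1,\dots,D\}$ at which the action differs from $y_t$, with $\zeta=\infty$ if there is none. Then $Q^*(o,1)=\gamma$ and $Q^\nu(o,1)=\gamma-\gamma\,\mathbb E^\nu[\gamma^\zeta]$. By Lemma 3.3,

$$\mathrm{Reg}(\Pi_m)\ge\gamma\,\max_y\,\inf_{\nu\in\Pi_m}\mathbb E^\nu[\gamma^\zeta].\tag{6}$$

Write $f_\pi(t)=\pi(y_t\mid y_1\cdots y_{t-1})$ for $1\le t\le D$, and $f_\pi(t)=0$ otherwise. For $s\le D$,

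$$\mathbb P^\nu(\zeta>s\mid\text{clock})=\prod_{t=1}^sf_{\pi_{\min(N_t+1,m)}}(t).\tag{7}$$

### C.1 Proof of Theorem 5.1

The assumptions imply that $gH\to1$, $\alpha\sigma\to\infty$, $\sigma/H\to0$ and $\sigma=\Omega(\sqrt H)$. Since $S_j$ has mean $j/\alpha$ and variance at most $j/\alpha^2$, we also have

$$gS_j\to u\ \text{ in probability whenever }\ j/(\alpha H)\to u\in(0,\infty].\tag{8}$$

**Upper bound.** Let $L$ be the largest integer with $k_L\le k$, so that $L/\sigma\to\ell$. Use the windows (5). The steps of $Z$ are bounded by $1/\alpha=o(\sigma)$. By Donsker's theorem for triangular arrays, $(Z_{\lfloor Hu\rfloor}/\sigma)_{u\ge0}$ converges in law to a standard Brownian motion $B$.

The exit time is continuous in the path and the interval at almost every Brownian path, so $g\theta\to\theta_\ell$ in law. Proposition 3.2 and (8) give

$$\limsup R(k,m)\le\mathbb E\big[e^{-\min(\theta_\ell,\tau)}\big].$$

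Stopping the martingale $e^{-u}\cosh(\sqrt2B_u)$ at $\theta_\ell$ shows that $\mathbb E[e^{-\theta_\ell}]=1/\cosh(\ell/\sqrt2)$.

For the lower bound, let $b=\lceil H^{1/4}\rceil$ and use the tree of depth $D=b\lceil H^2\rceil$. Fix $\ell'>\ell$ and any library of at most $k$ policies. All error terms below are uniform over libraries and GSPs.

**A target on which no base policy is reliable for long.** Choose $\eta\in(0,1-1/q)$ so small that

$$\lambda:=\mathrm{KL}(1-\eta\,\|\,1/q)>(\ell/\ell')\ln q .$$

Divide the integers into blocks $\{ib+1,\dots,(i+1)b\}$. Call a block *good* for $\pi$ if the average of $f_\pi$ over it is at least $1-\eta$.

For uniform $y$, the variable $f_\pi(t)\in[0,1]$ has conditional mean $1/q$ given $y_1,\dots,y_{t-1}$, for $1\le t\le D$. Its conditional moment generating function is thus at most that of a $\mathrm{Bernoulli}(1/q)$ variable. By the Chernoff bound, any given $s$ blocks are all good for $\pi$ with probability at most $e^{-sb\lambda}$.

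The probability that some base policy has $s$ good blocks is therefore at most $kD^se^{-sb\lambda}$. As $\ln D=o(b)$, this is less than one whenever $s>\ln k/(b\lambda-\ln D)$. We can hence fix $y$ such that, far enough along the sequence, the good blocks of each base policy have total length at most

$$\frac{b\ln k}{b\lambda-\ln D}\le\ell'\sigma .\tag{9}$$

**Inspecting finitely many switches.** Fix $0<u<\tau$ and an integer $K\ge1$. Let $\delta=u/K$ and $h=\lfloor\delta\alpha H\rfloor$. Eventually $Kh<m$. When $m=\infty$, we pad each GSP to depth greater than $Kh$ by repeating its last policy.

At time $S_{ih}$ the GSP uses $\pi_{ih+1}$; write $f_i=f_{\pi_{ih+1}}$. Keeping only these factors in (7), and noting that $\mathbb P(S_{Kh}>D)\to0$, we get

$$\mathbb P^\nu(\zeta>S_{Kh})\le\mathbb E\prod_{i=1}^Kf_i(S_{ih})+o(1).\tag{10}$$

**A Gaussian approximation.** We have $\mathbb P(S_h=t)=\alpha\,\mathbb P(\mathrm{Bin}(t-1,\alpha)=h-1)$. For $t=h/\alpha+\sigma z$ with $z$ bounded, this binomial has mean $h+\alpha\sigma z-\alpha$ and variance asymptotic to $\delta(\alpha\sigma)^2\to\infty$. The local de Moivre–Laplace theorem, which holds uniformly as the variance diverges, gives

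$$\sigma\,\mathbb P(S_h=t)=\varphi_\delta(z)+o(1)$$

uniformly for bounded $z$, where $\varphi_\delta$ is the $N(0,\delta)$ density.

For $z\in\mathbb R^K$, put $t_i=\lfloor ih/\alpha+\sigma z_i\rfloor$ and define

$$p(z)=\sigma^K\,\mathbb P(S_{ih}=t_i\text{ for all }i),\qquad F(z)=\prod_{i=1}^Kf_i(t_i).$$

Then $p$ is a probability density, and the expectation in (10) equals $\int pF$. By independence of increments, $p$ converges locally uniformly to

$$\Phi(z)=\prod_{i=1}^K\varphi_\delta(z_i-z_{i-1}),\qquad z_0=0,$$

which is the density of $(B_\delta,\dots,B_{K\delta})$.

Partition $\mathbb R^K$ into cubes according to the blocks containing $t_1,\dots,t_K$, and let a bar denote averaging over these cubes. Their side length is $b/\sigma\to0$, so $\bar p\to\Phi$ pointwise as well. By Scheffé's lemma, both $p$ and $\bar p$ converge to $\Phi$ in $L^1$. Since $0\le F\le1$,

$$\int pF=\int\bar pF+o(1)=\int\bar p\bar F+o(1)=\int\Phi\bar F+o(1).\tag{11}$$

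By (9), there are sets $E_i\subset\mathbb R$ of measure at most $\ell'$ such that

$$\bar F(z)\le\prod_{i=1}^K\big(1-\eta+\eta\,\mathbb 1_{E_i}(z_i)\big).\tag{12}$$

**Rearrangement.** Brascamp et al. (1974) prove that, for non-negative measurable functions $\psi_j$ on $\mathbb R$ and linear forms $l_j$ on $\mathbb R^K$,

$$\int\prod_j\psi_j(l_j(z))\,dz\le\int\prod_j\psi_j^*(l_j(z))\,dz,$$

where $\psi^*$ is the symmetric decreasing rearrangement of $\psi$.

Expand the product in (12), multiply by $\Phi$, and apply this inequality to each term. The Gaussian factors are unchanged, and $\mathbb 1_{E_i}^*\le\mathbb 1_{(-\ell'/2,\ell'/2)}$. Collecting the terms again gives

$$\int\Phi\bar F\le\mathbb E\Big[(1-\eta)^{\#\{i\le K\,:\,|B_{iu/K}|\ge\ell'/2\}}\Big].\tag{13}$$

If $\max_{s\le u}|B_s|>\ell'/2$, the count in (13) tends to infinity with $K$, by continuity of $B$. This maximum has no atoms, so the limit superior of the right-hand side as $K\to\infty$ is at most $\mathbb P(\theta_{\ell'}>u)$.

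Now take $u<v<\tau$. By (8), $\mathbb P^\nu(g\zeta>v)\le\mathbb P^\nu(\zeta>S_{Kh})+o(1)$. Combine (10), (11) and (13) for fixed $K$, then let $K\to\infty$ and $u\uparrow v$. This gives

$$\limsup\ \sup_\nu\mathbb P^\nu(g\zeta>v)\le\mathbb P(\theta_{\ell'}\ge v)\qquad(0<v<\tau).\tag{14}$$

**The final phase.** Suppose $\tau<w<v<\infty$. By (8), with probability tending to one the last phase starts before time $w/g$. The interval $[w/g,v/g]$ lies in $[1,D]$ and has length of order $H$, which eventually exceeds $\ell'\sigma+2b$. By (9), it contains a block that is not good for $\pi_m$.

By the inequality of arithmetic and geometric means, the product of $f_{\pi_m}$ over this block is at most $(1-\eta)^b$. Equation (7) then gives

$$\sup_\nu\mathbb P^\nu(g\zeta>v)\to0\qquad(v>\tau).\tag{15}$$

**Conclusion.** We have $1-\mathbb E^\nu[\gamma^\zeta]=\int_0^\infty e^{-v}\,\mathbb P^\nu(g\zeta>v)\,dv$. The reverse Fatou lemma, with (6), (14) and (15), yields

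$$\liminf R(k,m)\ge1-\int_0^\tau e^{-v}\,\mathbb P(\theta_{\ell'}\ge v)\,dv=\mathbb E\big[e^{-\min(\theta_{\ell'},\tau)}\big].$$

Finally let $\ell'\downarrow\ell$, using that $\theta_{\ell'}$ has the law of $(\ell'/\ell)^2\theta_\ell$. ∎

### C.2 Proof of Theorem 5.2

**Lemma C.1.** *If $k<q^L$, then for every integer $s\ge1$ and every phase $j\le m$,*

$$R(k,m)\ge\frac\gamma2\,\min_{s\le t<s+L}\gamma^t\,\mathbb P(\text{the phase at time }t\text{ is }j).$$

*Proof.* Use the tree of depth $s+L-1$, and choose $y_1,\dots,y_{s-1}$ arbitrarily. Start with the whole library. At each time $t=s,\dots,s+L-1$, we choose $y_t$ and discard the policies with $f_\pi(t)\le1/2$. A policy gives probability above $1/2$ to at most one action, so some choice of $y_t$ retains at most a fraction $1/q$ of the remaining policies. After $L$ steps none remain.

The $j$th policy of any GSP therefore has $f_{\pi_j}(t)\le1/2$ for some $t$ in this range. By (7), conditionally on phase $j$ at that time, $\zeta\le t$ with probability at least $1/2$. Apply (6). ∎

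Below, lower bounds use $L=\lfloor\log_qk\rfloor+1$, and upper bounds use the largest $L$ with $k_L\le k$. In both cases $L\sim\log_qk$.

**Finite depth.** At any time $t\ge m$, the phase is $m$ with probability at least $\alpha^{m-1}$. Lemma C.1 with $s=j=m$ gives $R(k,m)\ge\frac12\alpha^{m-1}\gamma^{m+L}$. Conversely, one policy from Lemma 3.1 follows an optimal trajectory for $L$ steps, so (1) gives $R(k,m)\le\gamma^L$. Both bounds are $k^{-g/\ln q+o(1)}$.

**Unlimited depth.** The function $I$ is continuous, convex and homogeneous of degree one, and $I(t,j)\ge gt$. In particular, the minimum defining $\kappa$ is attained at some $(s_0,j_0)$. The standard binomial estimates give

$$\frac{e^{-I(t,j)}}{t+1}\le\gamma^t\,\mathbb P(N_t=j)\le e^{-I(t,j)}.\tag{16}$$

For the lower bound, take $s=\lfloor s_0L\rfloor+1$ and $j=\lfloor j_0L\rfloor$. For $s\le t\le s+L$,

$$I(t,j)\le\max\{I(s,j),\,I(s+L,j)\}=(\kappa+o(1))L .$$

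Lemma C.1 for phase $j+1$, together with (16), gives $R(k,\infty)\ge e^{-(\kappa+o(1))L}$.

For the upper bound, let $W_j$ be the set of integers $t\ge j$ with $I(t,j)<\kappa L$. By convexity it is an interval. It has at most $L$ elements, since otherwise it would contain both $s$ and $s+L$ for some $s$, and dividing by $L$ would contradict the definition of $\kappa$. Splitting the sum below at $t_0=\kappa L/g$, Proposition 3.2 and (16) give

$$R(k,\infty)\le\sum_{t\ge0}\gamma^t\,\mathbb P(t\notin W_{N_t})\le\big((t_0+1)^2+H\big)e^{-\kappa L}.$$

**Bounds on $\kappa$.** Since $I(s+1,j)\ge g$, we have $\kappa\ge g$. For the upper bound, take $s=\sqrt{\alpha/((1-\alpha)g)}$ and $j=\alpha s$. Then $I(s,j)=gs$, and the inequality $\mathrm{KL}(p\|\alpha)\le(p-\alpha)^2/(\alpha(1-\alpha))$ gives

$$I(s+1,j)\le g(s+1)+\frac{\alpha}{(1-\alpha)(s+1)}\le g(1+2s).$$

The claim follows from $1/g\le H$. ∎

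## D. Proof of the result in Section 6

### D.1 Proof of Theorem 6.1(i)

Fix a reward, a deterministic optimal policy $\pi^*$, and its trajectory $x_0,x_1,\dots$ from a given state. Put $\delta=\varepsilon/4$ and $c=(1-\delta)/\alpha\ge1$. Define the checkpoints $b_j=\lceil cj\rceil$.

**The switching policy.** The window of phase $j$ consists of the indices $\max(0,b_j-L+1),\dots,b_j$. There are two cases.

- If $x_{b_j}$ does not occur earlier in this window, choose $\pi_j$ to pause at $x_{b_j}$ and to agree with $\pi^*$ on the other states of the window. Lemma 3.1 supplies such a policy.
- At the first $j$ for which $x_{b_j}$ does occur earlier in its window, the states of that window are closed under $\pi^*$. Choose $\pi_j$ to agree with $\pi^*$ on all of them, and use it for all later phases.

Let $\nu$ be the resulting depth-$m$ GSP, started with action $\pi^*(x_0)$. Write $h_t=b_{N_t+1}$, and define positions by $i_0=0$ and $i_{t+1}=\min(i_t+1,h_t)$. Unrolling this recursion gives

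$$i_t=\min\Big\{t,\ \min_{0\le s<t}(h_s+t-s-1)\Big\}.\tag{17}$$

Call $t$ a *wait* if $i_{t+1}=i_t$, and let $\theta=\min\{t:h_t-i_t\ge L\}$. Before $\min(\theta,S_m)$, the agent is at $x_{i_t}$ and advances along the trajectory except at waits. The only exception is when it has entered a phase of the second kind, after which it advances at every step.

**Reduction to three events.** Let $t_0<t_1<\cdots$ be the times of these advances, with $t_i=\infty$ if there are too few. Then $t_i\ge i$, and the reward at time $t_i$ is $r(x_i,\pi^*(x_i))$. As rewards lie in $[0,1]$, the loss is at most

$$(1-\gamma)\,\mathbb E\sum_{i\ge0}(\gamma^i-\gamma^{t_i})=\mathbb P(T\notin\{t_0,t_1,\dots\}).$$

Consequently,

$$V^*(x_0)-Q^\nu(x_0,\pi^*(x_0))\le\mathbb P(T\text{ is a wait})+\mathbb P(\theta\le T)+\mathbb P(S_m\le T).\tag{18}$$

The last term is at most $\alpha H/m=\varepsilon/4$.

**Time spent waiting.** By (17) and $h_s\ge cN_s+1$, the number of waits among $0,\dots,T$ is

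$$T+1-i_{T+1}\le\max_{s\le T}(s-cN_s)\le\delta T+\max_{s\le T}Z_s ,$$

where $Z_s=s-N_s/\alpha$. By Doob's $L^2$ inequality and Jensen's inequality, its expectation is at most $\delta H+2\sqrt{H/\alpha}$. Since $\mathbb P(T=t)=\mathbb P(T\ge t)/H$ and $\alpha H\ge64/\varepsilon^2$,

$$\mathbb P(T\text{ is a wait})\le\delta+\frac2{\sqrt{\alpha H}}\le\frac\varepsilon2 .$$

**Falling behind.** Let

$$M_t=\max_{0\le s\le t}\big(c(N_t-N_s)-(t-s)\big).$$

By (17), for $t\ge1$ we have $h_t-i_t\le M_t+c+1\le M_{t-1}+2c$. The lag $h_t-i_t$ starts at $b_1\le2c<L$ and increases only at switches. Hence $\theta=t$ requires both a switch at time $t$ and $M_{t-1}\ge L-2c$, and these events are independent.

For $Y\sim\mathrm{Bernoulli}(\alpha)$, the inequality $e^{\delta(1-\delta)}\le1+\delta$ gives

$$\mathbb E\,e^{\alpha\delta(cY-1)}\le e^{-\alpha\delta}(1+\alpha\delta)\le1 .$$

Applying the maximal inequality for non-negative supermartingales to the increments in reverse order, we get $\mathbb P(M_{t-1}\ge x)\le e^{-\alpha\delta x}$. Since $2c\alpha\delta\le1$ and $\alpha\delta L\ge\ln(em)$,

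$$\mathbb P(\theta\le T)=\sum_{t\ge1}\gamma^t\,\mathbb P(\theta=t)\le\alpha H\,e^{1-\alpha\delta L}\le\frac{\alpha H}m=\frac\varepsilon4 .$$

The right-hand side of (18) is thus at most $\varepsilon$, and (1) completes the proof. ∎

### D.2 Proof of Theorem 6.1(ii)

Take the tree of depth $D$ over $q-1\ge2$ actions, and add a pause action. This environment is rooted. Give reward one at a single leaf $y$ and zero elsewhere, so that $Q^*(o,1)=\gamma^{D+1}$.

For any fixed GSP, the values $Q^\nu(o,1)$ sum to at most $\gamma^{D+1}$ over the $(q-1)^D$ choices of $y$. As $|\Pi_m|\le k^m$, some leaf satisfies

$$\max_{\nu\in\Pi_m}Q^\nu(o,1)\le\gamma^{D+1}k^m(q-1)^{-D}.$$

By Lemma 3.3,

$$\mathrm{Reg}(\Pi_m)\ge\gamma^{D+1}\big(1-k^m(q-1)^{-D}\big).$$

Choose $D=\lfloor\frac14H\ln(1/\varepsilon)\rfloor$, so that $\gamma^{D+1}\ge\sqrt\varepsilon$ for large $H$. Regret at most $\varepsilon$ then forces $k^m\ge(1-\sqrt\varepsilon)(q-1)^D$, which gives $\ln k=\Omega(H/m)$. ∎
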